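# Limits of One-Shot Sketching for Sparse Least Squares with Data-Dependent Summaries

Claude

*Autonomous unpublished manuscript*

## Abstract

Sketching for Regularized Optimization (SRO), due to Yang and Li, estimates an $s$-sparse vector from $X^\top y$ and a sketch of the $n\times d$ design $X$. Without iteration, their minimax guarantee uses a sketch size proportional to $n$. We bound what can be gained by replacing the sketch with an arbitrary $md$-bit summary of $X$, and SRO with an arbitrary estimator that sees $y$ and $X^\top y$ exactly. Our bounds are worst-case over restricted isometries of rank at most $r$ and signals of norm at most $R$. They assume Gaussian noise of level $\sigma$ and $s\gtrsim\log d$.

Let $m_*=\min\{r,nR^2/\sigma^2\}$. For wide designs, where $s\log d\lesssim m_*\le d^{1-\alpha}$ for a fixed $\alpha>0$, the minimax rate requires $m\gtrsim m_*$. SRO matches this up to a constant when $nR^2/\sigma^2\le r$. For tall designs, where $r=d\le n$, and for $\max\{s,\sqrt{m_*}\}\le m\lesssim m_*$, the squared error is at least $(\sigma^2s/n)(m_*/m)$ up to logarithmic factors. Once $m$ exceeds $s$ by logarithmic factors, the better of SRO and a classical sketch attains this curve up to logarithmic factors.

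## 1. Introduction

The statistical value of a sketch depends on how small it can be before accuracy is lost. We study this question in the sparse linear model
$$y=X\bar\beta+\nu w,\qquad \nu=\sigma/\sqrt n,\qquad w\sim\mathcal N(0,I_n),\tag{1}$$
where the columns of $X\in\mathbb R^{n\times d}$ have norm at most one and $\bar\beta$ is $s$-sparse. If $X$ is available and well conditioned on sparse vectors, the Lasso attains the minimax squared error $O(\sigma^2s\log d/n)$.

Building on the Hessian sketch of Pilanci and Wainwright [2], Yang and Li [1] draw a random $P\in\mathbb R^{m\times n}$ and solve
$$\min_\beta\ \tfrac12\|PX\beta\|^2-\langle X^\top y,\beta\rangle+h_\lambda(\beta).\tag{2}$$
For the SCAD and MCP penalties, they obtain the minimax rate from one solve, with $m$ proportional to $n$ and constants that grow with $s$. For the Lasso, they take $m$ proportional to the rank and iterate. Both sizes can be far larger than the $s\log d$ rows that preserve all sparse vectors. We ask whether another regularizer, a sketch adapted to $X$, or an entirely different data structure can do better without iteration.

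### 1.1 Contributions and Main Results

We work over designs of rank at most $r$ with the restricted isometry property (RIP), with $\|\bar\beta\|\le R$ and $s\ge C\log d$. The critical size is
$$m_*=\min\{r,\ nR^2/\sigma^2\}.$$

First, when $Cs\log d\le m_*\le d^{1-\alpha}$, every summary that supports the minimax rate has size
$$m\ge c\,m_*.\tag{Corollary 3.2}$$
Here a summary of size $m$ may contain both $md$ arbitrary bits and $m$ exact sketch rows. No logarithm is lost. In this range, with $r=n$ and $R=\sigma$, the linear sketch size of [1] is necessary, and a binary summary must keep a constant number of bits per entry of $X$.

Second, when $r=d\le n$ and $\max\{s,\sqrt{m_*}\}\le m\le m_*/C$, every $md$-bit summary has worst-case squared error at least
$$c\,\frac{\sigma^2s}{n}\cdot\frac{m_*/m}{\log^4(m_*/m)}.\tag{Theorem 3.5}$$
Section 4 gives the corresponding upper bounds.

The closest earlier lower bounds restrict either the summary or what the estimator sees. Those of [2] and [3] concern oblivious sketches $(PX,Py)$, without $X^\top y$. Li, Cai and Li [4] allow $X^\top y$, but their summary is the covariance matrix of an independent sample. Alon and Klartag [5] and Indyk and Wagner [6] allow arbitrary encodings of a point set, but their decoders receive no further measurements of it.

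In our setting each signal supplies its own $d$ exact measurements of $X$, as in index coding [7]. Moreover, if $\sigma=0$, then $O(s\log d)$ rows determine $\bar\beta$, so a proof must use the noise. For wide designs, we imitate the noise by deleting a hidden random subspace from the signal, which makes the measurements for all signals miss the same part of $X$. For tall designs, we hide the signal under interference at many nested scales, so that the encoder has no useful scale on which to concentrate.

The split of the columns into a known half and an unknown half follows [5]. Bounding a conditional score by message length follows [8]. A random projection seen only by the analyst also appears in [9], for memory bounds in streaming regression.

### 1.2 Notations

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\Sigma=X^\top X$. The submatrix of $V$ with columns in $T$ is $V_T$. A chi variable with $p$ degrees of freedom is denoted $\chi_p$. Constants $c,C$, and those implicit in $\lesssim$, depend only on the parameters $\delta_0,K$ below unless stated otherwise.

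## 2. One-Shot Sketching Schemes

**Definition 2.1 (Designs).** Fix $\delta_0\in(0,1/2]$ and $K\ge2$, and let $r\le\min\{n,d\}$. The class $\mathcal X$ consists of all $X\in\mathbb R^{n\times d}$ of rank at most $r$ such that
$$(1-\delta_0)\|v\|^2\le\|Xv\|^2\le\|v\|^2\quad\text{for all $Ks$-sparse }v.$$

For small $\delta_0$ and large $K$, these designs satisfy the sparse eigenvalue assumptions of [1].

**Definition 2.2 (Schemes).** A scheme of size $m$ uses a public random seed, independent of the data, and has two steps.

Step 1. An encoder maps $X$ to a message $M\in\{0,1\}^{md}$. The seed and $M$ determine a matrix $P\in\mathbb R^{m\times n}$. The summary is $(M,PX)$, with $PX$ stored exactly.

Step 2. An estimator computes $\hat\beta$ from the summary, $y$ and $X^\top y$.

Both maps are arbitrary measurable functions and may depend on $n,d,r,s,\sigma,R$. The scheme is *binary* if $P=0$.

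Problem (2) is such a scheme for every oblivious sketch, regularizer and solver. Iterative SRO is not, because it returns to $X$ for further gradients.

## 3. Lower Bounds for Sparse Signal Estimation

### 3.1 General Bound for Wide Designs

**Theorem 3.1.** There are constants $c_0,C_0>0$ with the following property. Let $D\ge C_0$ and $L\ge16\log D$, and let $q\le r$ be an integer, with
$$s\ge DL,\qquad q\ge Ds\log d,\qquad d\ge4qe^L,\qquad m\le q/D^2.$$
For every scheme of size $m$, there are $X\in\mathcal X$ and an $s$-sparse $\bar\beta$ with $\|\bar\beta\|^2\le2Dq\sigma^2/n$ such that, with probability at least $0.9$,
$$\|\hat\beta-\bar\beta\|^2\ge c_0DL\,\sigma^2s/n.$$

### 3.2 Minimax Rate and Relative Error

In the next two results, $\alpha\in(0,1)$ and $\Lambda\ge1$ are fixed, and $c,C$ may depend on them.

**Corollary 3.2.** Let $s\ge C\log d$ and $Cs\log d\le m_*\le d^{1-\alpha}$. Suppose a scheme of size $m$ achieves $\|\hat\beta-\bar\beta\|^2\le\Lambda\sigma^2s\log d/n$ with probability at least $1/2$, for every $X\in\mathcal X$ and every $s$-sparse $\bar\beta$ of norm at most $R$. Then $m\ge cm_*$.

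**Corollary 3.3.** Let $s\ge C\log d$, $Cs\log d\le r\le d^{1-\alpha}$ and $0<\varepsilon\le c$. Suppose a scheme of size $m$ achieves
$$\|\hat\beta-\bar\beta\|^2\le\Lambda\frac{\sigma^2s\log d}{n}+\varepsilon^2\|\bar\beta\|^2\tag{3}$$
with probability at least $1/2$, for every $X\in\mathcal X$ and every $s$-sparse $\bar\beta$. Then $m\ge c\min\{r,\ s\log d/\varepsilon^2\}$.

**Remark 3.4.** The nonconvex guarantee of [1] has the form (3) with $\varepsilon^2=\mathrm{poly}(s)\log d/m$. In the range of Corollary 3.3, for $Cs\log d\le m\le cr$, its dependence on $m$ and $d$ cannot be improved. The optimal dependence on $s$ is linear, by Theorem 4.1(a).

### 3.3 The Error Below the Critical Size for Tall Designs

Corollary 3.3 concerns guarantees that hold at all signal norms. The next bound holds even for a summary tuned to a known $R$.

**Theorem 3.5.** Let $r=d\le n$, $s\ge C\log d$ and $\max\{s,\sqrt{m_*}\}\le m\le m_*/C$. For every binary scheme of size $m$, there are $X\in\mathcal X$ and an $s$-sparse $\bar\beta$ with $\|\bar\beta\|\le R$ such that, with probability at least $1/3$,
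$$\|\hat\beta-\bar\beta\|^2\ge c\,\frac{\sigma^2s}{n}\cdot\frac{m_*/m}{\log^4(m_*/m)}.$$
This remains true if the estimator is told the support of $\bar\beta$.

## 4. Matching Upper Bounds

The following bounds use standard tools. The rate in (a) appears in [4] for an independent sample, and its rounding step is analogous to that of [5].

**Theorem 4.1.** Let $X\in\mathcal X$, let $\bar\beta$ be $s$-sparse, and let $m\ge Cs\log d$. Each guarantee below holds with probability at least $1-C/d$.

(a) With a Gaussian sketch and the constraint $\|\beta\|_0\le s$ as regularizer, the minimizer of (2) satisfies
$$\|\hat\beta-\bar\beta\|^2\le Cs\log d\,\big(\sigma^2/n+\|\bar\beta\|^2/m\big).$$
A binary scheme of size $5m$ has the same guarantee.

(b) If $0<\varepsilon\le1$ and $d\ge Cr\log(2n/\varepsilon)$, a scheme of size $r$ satisfies (3) with $\Lambda=C$.

(c) If $m\le r=d$ and $\|\bar\beta\|\le R$, a binary scheme of size $Cm\log(d+nR^2/\sigma^2)$ satisfies $\|\hat\beta-\bar\beta\|^2\le C(\sigma^2s\log d/n)(d/m)$.

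**Remark 4.2.** Corollary 3.2 is tight up to constants, for large enough $\Lambda$, in two cases. Part (a) covers $nR^2/\sigma^2\le r$. Part (b) covers the other case whenever $d\ge Cr\log(2n+nR^2/\sigma^2)$. Parts (a) and (c) match Theorem 3.5 up to logarithmic factors once $m\ge Cs\log d\cdot\log(d+nR^2/\sigma^2)$.

## 5. Conclusion

In the ranges above, the large sketch size of one-shot SRO reflects the information that sparse estimation needs about the design. Changing the regularizer or adapting the summary to the data does not remove it. We have not determined the error curve at fixed $R$ for wide designs, or for tall designs with $m<\sqrt{m_*}$. The logarithmic factors in the tall case also remain open.

## Appendix: Proofs

We use the following standard facts.

**(F1)** Any law $Q$ satisfies $\|\mathbb E_Q\,g\|^2\le2\,\mathrm{KL}(Q\,\|\,\mathcal N(0,I))$. This is the variational formula for relative entropy with a linear test function.

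**(F2)** Except with probability $2e^{-x^2/2}$, an $a\times b$ standard Gaussian matrix with $a\ge b$ has all singular values within $\sqrt b+x$ of $\sqrt a$ [10].

**(F3)** Let $\Pi$ be a uniformly random orthogonal projection of rank $k$ in $\mathbb R^q$, and fix $x\ne0$. Then $\Pi x=bx+\sqrt{b(1-b)}\,\|x\|\,\omega$. Here $b\sim\mathrm{Beta}(\frac k2,\frac{q-k}2)$, and $\omega$ is an independent uniform unit vector in $x^\perp$.

**(F4)** For a vector $\epsilon$ of independent signs, $\|B\epsilon\|\le\|B\|_F+\sqrt{2x}\,\|B\|$ except with probability $e^{-x}$ [11].

**(F5)** Let $V$ have at most $d$ rows and columns, with independent $\mathcal N(0,b_{ij}^2)$ entries. Then $\mathbb E\|V\|\lesssim\max_i\|b_{i\cdot}\|+\max_j\|b_{\cdot j}\|+\max_{i,j}|b_{ij}|\sqrt{\log d}$ [12].

In the lower bounds we extend the encoder arbitrarily outside $\mathcal X$. We bound the success probability on a random instance for each fixed seed, and then average over seeds.

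### A.1 Proofs for Sections 3.1 and 3.2

Put $k=\lceil q/D\rceil$, $h=\lfloor s/2\rfloor$ and $N=h\lfloor d/(2h)\rfloor$. The hypotheses of Theorem 3.1 give
$$\frac D2\le\frac qk\le D,\quad hL\le h\log d\le k,\quad qL\le\min\{k^2,3hk\},\quad m\le\frac{k^2}q,\quad N\ge\frac d4\ge qe^L.\tag{4}$$
In this subsection, *with high probability* means except with probability $Ce^{-L}$.

Let $Z\in\mathbb R^{q\times d}$ have independent $\mathcal N(0,1/q)$ entries. Let $X$ be $(1+\delta_0/2)^{-1/2}Z$, padded with zero rows. For large $C_0$, (F2) and a union bound over supports give $\Pr[X\in\mathcal X]\ge1/2$.

Let $A=[a_1,\dots,a_N]$ be the first $N$ columns of $Z$, and let $V$ be the next $N$. Split each into $h$ equal groups. Independently of $Z$ and of each other, draw:

- a uniform index $i_l$ from each group $l$ of $A$;
- a vector $\gamma\in\mathbb R^N$ with one entry $\pm h^{-1/2}$ in each group of $V$, with uniform positions and signs;
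- a uniform $\ell\in\{1,\dots,h\}$, and set $a=a_{i_\ell}$;
- a uniform rank-$k$ projection $\Pi$ in $\mathbb R^q$.

Let $\mathcal F$ be generated by $\Pi$, $(I-\Pi)V$ and the columns outside $V$. Define
$$U=\mathbb E[\Pi V\mid\mathcal F,M,PX].$$
The first lemma says that the summary reveals little about the hidden part $\Pi V$.

**Lemma A.1.** With high probability, $|\langle a,U\gamma\rangle|\lesssim(k/q)\sqrt{L/q}$.

*Proof.* Condition on $\mathcal F$ and fix a possible message $\mathfrak m$. Its sketch is equivalent to $S_{\mathfrak m}V$, where $S_{\mathfrak m}$ projects onto a subspace of $\operatorname{range}\Pi$ of dimension at most $m$. Given this sketch, $(\Pi-S_{\mathfrak m})V$ is isotropic Gaussian in its subspace, with variance $1/q$.

Let $\pi_{\mathfrak m}=\Pr[M=\mathfrak m\mid\mathcal F,S_{\mathfrak m}V]$. On $\{M=\mathfrak m\}$, (F1) gives
$$\|U\|_F^2\le m\|V\|^2+(2/q)\log(1/\pi_{\mathfrak m}).$$
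Summing over messages shows that $\Pr[\pi_M\le2^{-md}e^{-L}]\le e^{-L}$. By (F2) and (4), with high probability,
$$\|U\|_F^2\lesssim(md+L)/q\lesssim Nk^2/q^2.\tag{5}$$

Next let $Y=\max_{|T|=h}\|\Pi V_T\|$. By (F2), a union bound and (4), $(\mathbb EY^L)^{1/L}\lesssim\sqrt{k/q}$. Conditional Jensen and Markov's inequality give, with high probability,
$$\max_{|T|=h}\|U_T\|\lesssim\sqrt{k/q}.\tag{6}$$

Fix $U$ satisfying (5) and (6), and let $T=\operatorname{supp}\gamma$. Then $\|U_T\|_F^2$ is a sum of independent terms in $[0,Ck/q]$, with total mean $O(hk^2/q^2)$. By Bernstein's inequality it is $O(hk^2/q^2+Lk/q)$ with high probability. Applying (F4) to the signs and using $qL\le3hk$, we get $\|U\gamma\|\lesssim k/q$ with high probability.

Finally, let $N'=\lceil Ne^{-L}\rceil\ge q$. There are at most $e^{N'(L+1)}$ sets of $N'$ columns of $A$. By (F2), with high probability all these submatrices have norm at most $C\sqrt{N'L/q}$. On that event, for every $v$, fewer than $N'$ indices satisfy $|\langle a_i,v\rangle|>C\sqrt{L/q}\,\|v\|$. The index $i_\ell$ is uniform and independent of $(A,U,\gamma)$, so we may take $v=U\gamma$. ∎

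We now define a surrogate response. For $0\le t\le\delta\le\sqrt{L/q}$, put
$$\mu_t=V\gamma+\delta\sum_{l\ne\ell}a_{i_l}+ta,\qquad u_t=\frac{(I-\Pi)\mu_t}{\|(I-\Pi)\mu_t\|},\qquad\lambda=\nu\sqrt{q/k}.$$
The first $q$ coordinates of $y^t$ are $\lambda\chi_qu_t$, with an independent $\chi_q$. Its remaining coordinates are independent $\mathcal N(0,\nu^2)$ variables.

Run the scheme on $y^t$. Let $\hat i_l$ maximize $|\hat\beta_i|$ over group $l$ of $A$, with ties broken by index. Define $E=\{\hat i_\ell=i_\ell\}$ and $p(t)=\Pr[E]$.

**Lemma A.2.** For $\delta=c\sqrt{L/q}$ with $c$ small enough, $p(\delta)\le2e^{-L/8}$.

*Proof.* Write $\mu=\mu_t$. By (F3), given $\mu$, the density of $u_t$ on the sphere is a constant multiple of
$$\Big(\frac{1-b}{b}\Big)^{(q-k-1)/2}\mathbf 1\{\langle u,\mu\rangle>0\},\qquad b=1-\frac{\langle u,\mu\rangle^2}{\|\mu\|^2}.$$
For almost every $u$, this is continuously differentiable in $t$. At $u=u_t$ we have $\partial_tb=2\langle a,\Pi\mu-b\mu\rangle/\|\mu\|^2$. The derivative of the log density is therefore
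$$\xi=-\Gamma\langle a,\Pi\mu-b\mu\rangle,\qquad\Gamma=\frac{q-k-1}{b(1-b)\|\mu\|^2}.$$
By (F3), $\mathbb E\xi^2\lesssim q^2/k$ uniformly in $t$. Fubini's theorem shows that $p$ is absolutely continuous, with $p'(t)=\mathbb E[\mathbf 1_E\xi]$ almost everywhere.

Put $\Gamma_0=q^2/k$. Then $\xi=\xi_1-\Gamma_0\langle a,\Pi V\gamma\rangle$, where
$$\xi_1=(\Gamma_0-\Gamma)\langle a,\Pi\mu-b\mu\rangle+\Gamma_0b\langle a,\mu\rangle-\Gamma_0\langle a,\Pi(\mu-V\gamma)\rangle.$$
The vector $\mu$ is isotropic Gaussian with variance $(1+O(k/q))/q$, and $a$ is independent of $\mu-ta$. Gaussian and chi-square tail bounds, (F3) and (4) give, with high probability,
$$b=\tfrac kq\big(1+O(\sqrt{k/q})\big),\qquad\|\mu\|^2=1+O(\sqrt{k/q}),\qquad|\langle a,\mu\rangle|\lesssim\sqrt{L/q},$$
$$|\langle a,\Pi\mu-b\mu\rangle|\lesssim\frac{\sqrt{kL}}q,\qquad|\langle a,\Pi(\mu-V\gamma)\rangle|\lesssim\frac{tk+\delta\sqrt{khL}}q\lesssim\frac kq\sqrt{\frac Lq}.$$
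For large $C_0$, the first two estimates imply $|\Gamma-\Gamma_0|\lesssim\Gamma_0\sqrt{k/q}$. Hence $|\xi_1|\lesssim\sqrt{qL}$ with high probability.

The key point is that $\Pi u_t=0$, so $V^\top u_t=((I-\Pi)V)^\top u_t$. Thus both $y^t$ and $X^\top y^t$ are determined by $\mathcal F$ and by variables independent of $(Z,\Pi)$. Conditioning on these and on the summary gives
$$p'(t)=\mathbb E[\mathbf 1_E\xi'],\qquad\xi'=\xi_1-\Gamma_0\langle a,U\gamma\rangle.$$

By Lemma A.1, $|\xi'|\lesssim\sqrt{qL}$ with high probability. Also $\mathbb E\langle a,U\gamma\rangle^2\le\mathbb E\langle a,\Pi V\gamma\rangle^2=k/q^2$, so $\mathbb E\xi'^2\lesssim qD$. Apply Cauchy–Schwarz on the exceptional event and use $D\le e^{L/16}$. For a constant $C_1\ge1$ independent of $\delta$, this gives
$$p'(t)\le C_1\sqrt{qL}\,\big(p(t)+e^{-L/4}\big).$$
At $t=0$ the data are independent of $i_\ell$ given $\ell$, so $p(0)=h/N\le e^{-L}$. Grönwall's inequality finishes the proof with $\delta=\sqrt{L/q}/(8C_1)$. ∎

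**Proof of Theorem 3.1.** Let $\beta^\circ$ have entries $\delta$ at $i_1,\dots,i_h$, entries $\gamma$ on the columns of $V$, and zeros elsewhere. Then $Z\beta^\circ=\mu_\delta$ and $\|\beta^\circ\|^2\le2$. Set
$$\rho=\lambda\sqrt{q-k},\qquad\bar\beta=\rho\,\beta^\circ/\|X\beta^\circ\|.$$

Condition on $X$ and $\beta^\circ$, and compare the response in (1) with $y^\delta$. Their last $n-q$ coordinates have the same law. In both, the first $q$ coordinates have the form $\lambda(z_1\mu_\delta/\|\mu_\delta\|+z_2\omega)$, with an independent uniform unit vector $\omega\perp\mu_\delta$. The pair $(z_1,z_2)$ has independent coordinates, distributed as
$$\big(\sqrt{q-k}+\sqrt{k/q}\,g,\ \sqrt{k/q}\,\chi_{q-1}\big)\ \text{ under (1)},\qquad(\chi_{q-k},\chi_k)\ \text{ for }y^\delta,$$
where $g\sim\mathcal N(0,1)$.

Consider the square of side $2$ centered at $(\sqrt{q-k},\sqrt k)$. The first law has density at most $CD$, and by Chebyshev's inequality it puts mass at most $6/D$ outside the square. The second has density at least $c$ on the square, by Stirling's formula. Therefore, under (1),
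$$\Pr[\hat i_\ell=i_\ell]\le CD\,p(\delta)+6/D\le C'/D.$$
For large $C_0$, Markov's inequality shows that at least half of the $\hat i_l$ are wrong with probability at least $0.95$. Since $\Pr[X\in\mathcal X]\ge1/2$, for some instance with $X\in\mathcal X$ this probability is at least $0.9$.

For that instance, $\|\bar\beta\|^2\le2\rho^2\le2Dq\nu^2$ and $\bar\beta_{i_l}^2\ge\rho^2\delta^2/2$. Each wrong group contributes at least $\bar\beta_{i_l}^2/2$ to the squared error. The total is at least $h\rho^2\delta^2/8\ge c_0DL\nu^2s$. ∎

**Proof of Corollaries 3.2 and 3.3.** Take
$$L=\alpha\log d,\qquad D=\max\{C_0,\,2,\,2\Lambda/(c_0\alpha)\},\qquad q=\lfloor m_*/(2D)\rfloor.$$
If $m\le q/D^2$, Theorem 3.1 applies and gives a signal of norm at most $R$ that violates the guarantee. This proves Corollary 3.2. For Corollary 3.3, apply it with $R^2=\sigma^2s\log d/(n\varepsilon^2)$ and with $\Lambda+1$ in place of $\Lambda$. ∎

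### A.2 Proofs for Section 3.3

The next lemma handles side information that differs from column to column. It applies the ordering argument of index coding [7] in both directions.

**Lemma A.3.** Let $(G_T)$ be finitely many independent standard Gaussian matrices, and let $M$ be a $B$-bit function of them. Attach a fixed vector $p_a$ to each column $g_a$. Suppose that, for each $T$, the vectors attached to $G_T$ form a matrix with full column rank and condition number at most $7$. For a column $g_a$ of $G_T$, put $z_a=\mathbb E[g_a\mid M,G_T^\top p_a]$. Then
$$\sum_a\big(\mathbb E\|z_a\|^2-1\big)\le CB.$$

*Proof.* Order all columns. For each $a$ in turn, reveal $G_T^\top p_a$ and then $g_a$. Let $\mathcal H_a$ be the information just before $g_a$ is revealed. The chain rule gives $\sum_aI(g_a;M\mid\mathcal H_a)\le B$.

Let $\mathcal U_a$ be the span of the $p_b$ with $b\le a$ in the same matrix. Given $\mathcal H_a$, the component of $g_a$ orthogonal to $\mathcal U_a$ is standard Gaussian. By (F1) and Jensen's inequality, $\sum_a\mathbb E\operatorname{dist}(z_a,\mathcal U_a)^2\le2B$. Reversing the order gives the same bound for the spans $\mathcal U_a'$ over $b\ge a$.

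Let $u,u'$ be the projections of $z_a$ on $\mathcal U_a,\mathcal U'_a$, and put $e_a=\|z_a-u\|+\|z_a-u'\|$. The coefficients of $p_b$ for $b<a$ are the same in $u$ and in $u-u'$. The condition number bound thus gives $\operatorname{dist}(u,\mathbb Rp_a)\le7e_a$, so $\operatorname{dist}(z_a,\mathbb Rp_a)\le8e_a$. The component of $z_a$ along $p_a$ has second moment at most $1$. ∎

**Proof of Theorem 3.5.** We choose small constants in the order $c_2,c_1,c_3$.

*Step 1: the design.* Let $h=\lfloor s/2\rfloor$, and let $J\ge1$ be the largest integer with $2^JJ^4m\le c_1m_*$. Then
$$J\le s/2,\qquad2^J\le c_1m,\qquad2^J\gtrsim\frac{m_*/m}{\log^4(m_*/m)}.\tag{7}$$
Choose a multiple $k_1$ of $8Jh$ in $[J^3m,5J^3m]$, and put $k_i=2^{i-1}k_1$. Then $Jk_J\le3c_1m_*$, so there is a multiple $q$ of $k_J$ in $[d/4,d/2]$.

Partition $\{1,\dots,q\}$ into consecutive *cells* of size $h$. For each $i\le J$, also partition it into consecutive *level-$i$ blocks* of size $k_i$. Give every level-$i$ block $k_i/(8J)$ columns, with independent $\mathcal N(0,c_2^2/k_i)$ entries on the block and zeros elsewhere. Collect these columns in $V\in\mathbb R^{q\times q/8}$.

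Insert $V$ into $I_d$ in rows $1,\dots,q$ and columns $q+1,\dots,9q/8$. Multiply by $\kappa=(1+\delta_0/4)^{-1}$ and pad with zero rows to obtain $X$. By (F5), $\mathbb E\|V\|\lesssim c_2$. So with probability at least $0.99$ we have $\|V\|\le\delta_0/4$, and then $X\in\mathcal X$.

*Step 2: the signal.* Choose a uniform cell $S$, and let $T_i$ be the level-$i$ block containing it. Choose a uniform column $v_{j_i}$ of each $T_i$, indexed by its position in $X$. Put
$$\rho=\nu\sqrt{k_J}/c_2,\qquad\eta_i=\nu\sqrt{k_J/k_i}\ \ (i\le J),\qquad\eta_{J+1}=\nu,\qquad\zeta=c_3\eta_1\sqrt h.$$
Let $\theta$ be uniform on the sphere of radius $\zeta$ in $\mathbb R^S$, and set $\bar\beta=\kappa^{-1}(\theta+\rho\sum_ie_{j_i})$. This vector is $s$-sparse, and $\|\bar\beta\|^2\le4J\rho^2\le R^2$ for small $c_1$.

Write $x_i=\rho v_{j_i}$, and let $x_{J+1}$ be the first $q$ coordinates of $\nu w$. The first $q$ coordinates of $y$ are
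$$y'=\theta+x_1+\dots+x_{J+1},$$
and $x_i$ has variance $\eta_i^2$ on its support. The other coordinates of $y$ involve neither $V$ nor $\theta$. The vector $X^\top y$ is determined by $y$ and $V^\top y'$.

*Step 3: integration by parts.* Let $\hat\theta$ be $\hat\beta_S$ rescaled to norm $\zeta$, chosen arbitrarily if $\hat\beta_S=0$. Let $\phi$ be its component orthogonal to $\theta$. For fixed data, $\theta\mapsto\phi$ is a tangent field on the sphere with divergence $-(h-1)\langle\hat\theta,\theta\rangle/\zeta^2$.

Put $\xi_i=x_i/\eta_i^2$. The gradient of the log likelihood in $\theta$ is $(\xi_{J+1})_S$. Integrating by parts, as in the van Trees inequality, gives
$$(h-1)\frac{\mathbb E\langle\hat\theta,\theta\rangle}{\zeta^2}=\mathbb E\langle\phi,\xi_{J+1}\rangle=\mathbb E\langle\phi,\xi_1\rangle+\sum_{i=1}^J\mathbb E\langle\phi,\xi_{i+1}-\xi_i\rangle.\tag{8}$$
The first term on the right is at most $\zeta\sqrt h/\eta_1$. We claim that
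$$\mathbb E\langle\phi,\xi_{i+1}-\xi_i\rangle\lesssim\zeta\sqrt h/(J\eta_1)\qquad(1\le i\le J).\tag{9}$$

*Step 4: proof of (9).* Fix $i$, and generate the instance in the following equivalent way. First draw $w$, a vector $\theta^S$ for every cell, and a uniform *default* column for every block at levels other than $i$ and $i+1$. Then mark blocks and assign partners:

- If $i<J$, mark one uniform child of each level-$(i+1)$ block. Give the child's columns distinct partners among the parent's columns by a uniform injection.
- If $i=J$, mark every level-$J$ block. Give each of its columns, as partner, a private copy of the noise on that block.

Finally, choose uniformly a marked block $T$, a column $a$ of $T$ and a cell $S\subset T$. Use $\theta^S$, column $a$, its partner, and the default columns at the other levels. When $i=J$, the partner replaces the noise on $T$. The instance has the law of Step 2.

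For each column $b$ of a marked block, restrict to that block the vectors $x_i,x_{i+1}$ that $b$ and its partner would supply. Let $p_b=x_i+x_{i+1}$, and let $g_b$ be $\xi_{i+1}-\xi_i$ divided by its coordinate standard deviation. That deviation is at most $\sqrt3/\eta_i$. The Gaussian vectors $p_b$ and $g_b$ are uncorrelated, hence independent.

Condition on $w$, the vectors $\theta^S$, the defaults, the marks, the pairing, all $p_b$, and all entries of $V$ that do not enter any $p_b$. The $g_b$ remain independent standard Gaussian vectors. The message $M$ is a function of them, while $y$ depends only on $(T,a,S)$.

For each marked block $T'$, let $\mathcal W_{T'}\subset\mathbb R^{T'}$ be spanned by the $\theta^S$ with $S\subset T'$ and by the restrictions of $w$ and of the default columns. At most $2^{J+1}$ of these restrictions are nonzero. Let $Q_{T'}$ project onto $\mathcal W_{T'}^\perp$. Its rank is at least $k_i/2$ by (7). We have
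$$y'|_T\in p_a+\mathcal W_T,\qquad y'|_{T'}\in\mathcal W_{T'}\quad\text{for marked }T'\ne T.$$
Condition also on all components $(I-Q_{T'})g_b$. Then $V^\top y'$ is determined by $(T,a,S)$ and the numbers $\langle Q_Tg_b,Q_Tp_a\rangle$ for columns $b$ of $T$.

This is the setting of Lemma A.3, with columns $Q_{T'}g_b$ and attached vectors $Q_{T'}p_b$. The projections are independent of the $p_b$. So by (F2), the condition number hypothesis fails with probability at most $2de^{-k_1/64}\le1/d$. On that event we use the trivial bound $\mathbb E\|z_a\|^2\le d$. The marked blocks have at least $d/(64J)$ columns, so
$$\mathbb E\|z_a\|^2\lesssim mJ.$$

The vector $\phi$ is supported on $S$ and is orthogonal to every $\theta^{S'}$. Hence $\mathbb E\langle\phi,g_a\rangle=\mathbb E\langle\phi,z_a+g_a'\rangle$, where $g_a'$ is the projection of $g_a$ on the part of $\mathcal W_T$ orthogonal to all $\theta^{S'}$. We have $\mathbb E\|g_a'\|^2\le2^{J+1}\le m$.

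Neither $z_a$ nor $g_a'$ depends on which cell $S\subset T$ was chosen. Averaging over that cell and applying Cauchy–Schwarz gives
$$\mathbb E\langle\phi,\xi_{i+1}-\xi_i\rangle\lesssim\frac\zeta{\eta_i}\sqrt{\frac h{k_i}\,mJ}=\frac{\zeta\sqrt h}{\eta_1}\sqrt{\frac{mJ}{k_1}}.$$
Since $k_1\ge J^3m$, this proves (9).

*Step 5: conclusion.* By (8) and (9), $\mathbb E\langle\hat\theta,\theta\rangle/\zeta^2\le Cc_3\le0.05$. This ratio is always at least $-1$, and it is at least $0.96$ when $\|\hat\beta-\bar\beta\|\le\zeta/4$. The latter event therefore has probability at most $0.54$.

Since $\Pr[X\in\mathcal X]\ge0.99$, some instance with $X\in\mathcal X$ has squared error at least $\zeta^2/16\gtrsim2^J\nu^2s$ with probability at least $1/3$. Now use (7). The argument allowed $\hat\beta$ to depend on $S$ and $j_1,\dots,j_J$, so revealing the support changes nothing. ∎

### A.3 Proofs for Section 4

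**Proof of Theorem 4.1.** Each scheme minimizes $\frac12\beta^\top H\beta-\langle b,\beta\rangle$ over $s$-sparse vectors. Comparing with $\bar\beta$, the $2s$-sparse error $\Delta=\hat\beta-\bar\beta$ satisfies
$$\tfrac12\Delta^\top H\Delta\le\langle b-H\bar\beta,\Delta\rangle.\tag{10}$$

In (a) and (b), take $b=X^\top y$. Let $\eta$ be the supremum of $|u^\top(H-\Sigma)v|$ over $2s$-sparse unit vectors $u,v$. With probability at least $1-2/d$, $\|X^\top w\|_\infty\le2\sqrt{\log d}$. If also $\eta\le1/4$, then (10) gives
$$\|\Delta\|\le8\eta\|\bar\beta\|+C\nu\sqrt{s\log d}.$$

(a) Let $G\in\mathbb R^{m\times n}$ be standard Gaussian and $H=X^\top G^\top GX/m$. Bernstein's inequality and a net over sparse vectors give $\eta\lesssim\sqrt{s\log d/m}$ with probability at least $1-1/d$.

For the binary scheme, add independent public uniform variables on $[-\frac12,\frac12]$ to the entries of $GX$, and round to integers. With probability at least $1-1/d$, every rounded column has $\ell^1$ norm at most $3m$, so a unary code needs at most $5m$ bits per column. Subtracting the public variables gives $Y=GX+E$, where $E$ has independent uniform entries and is independent of $G$. The same concentration argument applies to $H=Y^\top Y/m-I/12$.

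(b) Let $X'$ consist of $\operatorname{rank}X$ rows of $X$ that span the largest volume. By Cramer's rule, $X=WX'$ with $|W_{ij}|\le1$. Store $X'$ as the sketch. Let the message hold the row indices and the matrix $B$ obtained by rounding $W^\top W$ to multiples of $\varepsilon/(8r)$. This takes $O(r^2\log(2n/\varepsilon))$ bits, which is at most $rd$. Since $\|X'u\|\le\|Xu\|$, the choice $H=X'^\top BX'$ has $\eta\le\varepsilon/16$.

(c) Put $W=(\Sigma+I/4)^{-1/2}$, $F=W\Sigma$ and $e=WX^\top w$. Then $\Sigma-I/4\preceq F^\top F\preceq\Sigma$ and $\operatorname{Cov}(e)\preceq I_d$. Let $G\in\mathbb R^{m\times d}$ have independent $\mathcal N(0,1/m)$ entries, and store $GW$ and $GF$. The estimator computes the classical sketch
$$z=GWX^\top y=G(F\bar\beta+\nu e),$$
and uses $H=(GF)^\top GF$ and $b=(GF)^\top z$.

With probability at least $1-C/d$, we have $\|e\|\lesssim\sqrt d$ and $\|F^\top e\|_\infty\lesssim\sqrt{\log d}$. The net argument of (a) then gives $\Delta^\top H\Delta\ge\|\Delta\|^2/8$ and
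$$\langle b-H\bar\beta,\Delta\rangle=\nu\langle Ge,GF\Delta\rangle\lesssim\nu\sqrt{s\log d}\,\big(1+\sqrt{d/m}\big)\|\Delta\|.$$
The error bound follows from (10).

Finally, with the same probability, the stored entries are at most polynomial in $d$, and $\|X^\top y\|\le\sqrt d\,(R+2\nu\sqrt{\log d})$. Rounding the stored entries to precision $(d+R^2/\nu^2)^{-C}$ therefore changes only the constants. ∎
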